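\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sd}{\preceq_{SD}}

\title{A Short Existence Proof for Mean Field Games\\ with Strategic Complementarities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Mean Field Game with Strategic Complementarities (MFG-SC), a higher population state makes higher states and actions more attractive to each agent. Lee, Rengarajan, Kalathil and Shakkottai showed that every finite MFG-SC has a Trembling-Hand-Perfect Mean Field Equilibrium (T-MFE), with no continuity assumption. Their proof nests two fixed point arguments, one for the agent's value function and one for the population. We give a short, self-contained proof that needs only one. If value functions are compared by their increments, then a single Bellman step together with a single population step is a monotone map, and each fixed point of this map is an equilibrium. The proof covers arbitrary finite lattices of states and actions. The same monotonicity gives convergence of trembling best-response dynamics from the lowest mean field when the model is continuous. Examples show that neither of these two conditions can be omitted.
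\end{abstract}

\section{Introduction}

A game has \emph{strategic complementarities} when each agent gains more from raising its action as the others raise theirs. Investment in network security and adoption of a common standard are familiar instances. In such games, order can replace continuity and convexity as the reason that an equilibrium exists.

\citet{lee} study stationary mean field games of this kind in which agents tremble with a known probability and optimize with that in mind. Their Theorem~1 states that a trembling-hand-perfect mean field equilibrium (T-MFE) exists, and their other results concern computing and learning it. The proof has two levels. At the inner level, the mean field is frozen, the agent's problem is solved by a contraction argument, and increasing differences are carried through value iteration to its limit. At the outer level, Tarski's theorem is applied to the resulting best-response map. The argument imports a lemma of \citet{asadi} and three lemmas of \citet{adlakha}.

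\paragraph{Main Contributions:} We show that existence does not need the inner level.

\smallskip\noindent
(i) We prove the existence theorem from one monotone map on pairs $(V,z)$, where $V$ is a trial value function and $z$ is a mean field. One chain of inequalities, \eqref{eq:exchange} below, supplies all the comparative statics of the agent. We use no contraction, no value iteration, no special operator for trembles, and no lattice structure on the set of mean fields. Every step is proved here, including the fixed point step.

\smallskip\noindent
(ii) The proof applies to every finite lattice of states. An appeal to Tarski's theorem is justified for totally ordered states, but the distributions on $\{0,1\}^2$ already fail to form a lattice \citep{kamae}.

\smallskip\noindent
(iii) We deduce the convergence result of \citet[Theorem~2]{lee}. Read literally, that statement is false. We prove it with the initialization and tie-breaking used in its original proof, for models that are continuous in the mean field. We do not treat the sample complexity bounds of that paper.

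\paragraph{Related Work:} The closest earlier proof is that of \citet{adlakha}, who treat real states and actions without trembles and whose plan \citet{lee} adapt. \citet{balbus} allow multidimensional types, under a different equilibrium concept, by using chain-complete posets in place of lattices. \citet{dianetti} give a general framework for submodular mean field games, and \citet{cosso} is a recent use of Tarski's theorem for games of optimal stopping. These works first solve the agent's problem against a given population and then show that its solution is monotone.

The ingredients of our argument have precedents. \citet{anahtarci} update a $Q$-function and a distribution simultaneously, and show under Lipschitz, convexity and smallness assumptions that this joint map is a contraction. Comparing value functions through increments is standard in monotone dynamic programming \citep{lovejoy,light}, and subtracting the value at a reference state comes from relative value iteration \citep{white}. Moving trembles into the environment goes back to the perturbed games of \citet{selten}; see also \citet[Section~5.4]{sutton}. Inequality \eqref{eq:exchange} is the exchange argument of \citet{topkis}, arranged to compare maxima and maximizers at once, and the comparison of population updates is as in \citet{adlakha}. Our fixed point step is an instance of a known theorem \citep{abian,espinola}, which we prove by the selection method of \citet{brezis}.

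What we add is the observation that, under complementarities, the joint map is monotone in the increment order. A single fixed point then delivers both optimality and consistency. We are not aware of an earlier existence proof along these lines.

\section{Mean Field Games and Trembling-Hand Strategies}
\label{sec:model}

\paragraph{Mean Field Games:}
A stationary mean field game $\Gamma=(\cS,\cA,P,r,\gamma)$ consists of finite lattices $\cS$ and $\cA$ of states and actions, with $|\cA|\ge2$, a transition kernel $P(\cdot\,|\,s,a,z)$, a reward with $|r(s,a,z)|\le1$, and a discount factor $\gamma\in(0,1)$. The \emph{mean field} $z$ ranges over the set $\cP(\cS)$ of distributions on $\cS$. We write $\bot$ and $\top$ for the least and greatest states, and give $\cS\times\cA$ the product order. For $f:\cS\to\mathbb{R}$, put
\[
z\cdot f=\sum_s z(s)f(s),\qquad r_z(s,a)=r(s,a,z),\qquad P_zf(s,a)=\sum_{s'}P(s'|s,a,z)f(s').
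\]
Inequalities between functions are pointwise. A strategy $\mu:\cS\to\cP(\cA)$ determines a population update and a value function,
\[
\Phi(z,\mu)=\sum_{s,a}z(s)\mu(s,a)P(\cdot\,|\,s,a,z),\qquad
V_{\mu,z}(s)=\mathbb{E}\Big[\sum_{n\ge0}\gamma^n r(s_n,a_n,z)\,\Big|\,s_0=s\Big],
\]
where $a_n\sim\mu(s_n,\cdot)$ and $s_{n+1}\sim P(\cdot\,|\,s_n,a_n,z)$.

\paragraph{Strategic Complementarities:}
Write $z\sd z'$ if $z\cdot f\le z'\cdot f$ for every non-decreasing $f$. A function $g$ on a lattice is \emph{supermodular} if $g(x)+g(y)\le g(x\wedge y)+g(x\vee y)$ for all $x,y$.

\begin{definition}[MFG-SC]
The game $\Gamma$ has strategic complementarities if, for every non-decreasing $f:\cS\to\mathbb{R}$ and all $z\sd z'$:
\begin{enumerate}
\item[(C1)] $r_z$ and $P_zf$ are supermodular on $\cS\times\cA$;
\item[(C2)] $r_{z'}-r_z$ and $P_{z'}f-P_zf$ are non-decreasing on $\cS\times\cA$;
\item[(C3)] $r_z$ is non-decreasing in $s$, $P_zf$ is non-decreasing on $\cS\times\cA$, and $P_zf\le P_{z'}f$.
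\end{enumerate}
\end{definition}

This is Definition~1 of \citet{lee}, with increasing differences written out as (C2). Their further requirement that $\max_a r(s,a,z)$ be non-decreasing in $s$ follows from (C3).

\paragraph{MFG-SC Example - An Uncontrolled Population:}
Let $F:\cP(\cS)\to\cP(\cS)$ preserve $\sd$, and set $r=0$ and $P(\cdot\,|\,s,a,z)=F(z)$. Then (C1)--(C3) hold, and $\Phi(z,\mu)=F(z)$ for every $\mu$. Any existence proof must therefore produce a fixed point of an arbitrary, possibly discontinuous, monotone map of $\cP(\cS)$. So one fixed point argument is unavoidable.

\paragraph{Trembling-Hand-Perfect Mean Field Equilibrium:}
Fix $\epsilon\in[0,1]$, and set
\[
\eta=\frac{\epsilon}{|\cA|-1},\qquad \lambda=1-\epsilon-\eta .
\]
An agent who intends action $a$ plays it with probability $1-\epsilon$ and plays each other action with probability $\eta$. Thus it plays $b$ with probability $p_a(b)=\lambda\mathbf{1}\{b=a\}+\eta$. A map $\alpha:\cS\to\cA$ of intended actions gives the trembling-hand strategy $\mu_\alpha(s,\cdot)=p_{\alpha(s)}$. Let $\Pi^\epsilon$ be the finite set of these strategies, and define
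\[
V_z^*=\max_{\mu\in\Pi^\epsilon}V_{\mu,z}\quad\text{(pointwise)},\qquad
\Psi(z)=\{\mu\in\Pi^\epsilon: V_{\mu,z}=V^*_z\}.
\]

\begin{definition}[T-MFE]
A pair $(\mu^*,z^*)$ is a T-MFE if $\mu^*\in\Psi(z^*)$ (optimality) and $z^*=\Phi(z^*,\mu^*)$ (consistency).
\end{definition}

\citet{lee} work with $\lambda>0$, meaning that the intended action is the likeliest one. This condition appears in the proof of their Proposition~2. We assume $\lambda\ge0$, that is, $\epsilon\le1-1/|\cA|$. Appendix~\ref{app:large} settles the remaining values of $\epsilon$: existence persists if $\cA$ is totally ordered, and can fail otherwise.

\section{Existence and Computation of T-MFE}
\label{sec:results}

\paragraph{Existence of T-MFE:}
We first move the trembles into the model. For a function $g$ on $\cS\times\cA$, let
\begin{equation}
\label{eq:hat}
\hat g(s,a)=\sum_b p_a(b)g(s,b)=\lambda g(s,a)+\eta\sum_b g(s,b).
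\end{equation}
Averaging $r$ and $P$ in this way gives a reward $\hat r$ with $|\hat r|\le1$ and a kernel $\hat P$. Each property in (C1)--(C3) survives freezing the action at $b$ and taking non-negative combinations. Hence $\hat r$ and $\hat P$ satisfy (C1)--(C3). Moreover, playing $\alpha$ without trembles under $(\hat r,\hat P)$ gives the same expected rewards and transitions as playing $\mu_\alpha$ under $(r,P)$.

A \emph{trial pair} $(V,z)$ consists of any non-decreasing $V:\cS\to\mathbb{R}$ and any $z\in\cP(\cS)$. The function $V$ need not be the value of any strategy. To a trial pair we attach one Bellman step,
\begin{equation}
\label{eq:step}
Q=\hat r_z+\gamma\hat P_zV,\qquad W(s)=\max_aQ(s,a).
\end{equation}
We compare functions by their increments:
\[
V\preceq V'\iff V'-V\text{ is non-decreasing}.
\]
Write $(V,z)\preceq(V',z')$ if $V\preceq V'$ and $z\sd z'$. Objects attached to $(V',z')$ carry a prime.

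\begin{proposition}
\label{prop:step}
Let $(V,z)$ and $(V',z')$ be trial pairs.
\begin{enumerate}
\item[(i)] $W$ is non-decreasing, and each $Q(s,\cdot)$ has a greatest maximizer $\alpha(s)$.
\item[(ii)] If $(V,z)\preceq(V',z')$, then $W\preceq W'$, $\alpha\le\alpha'$ and $\Phi(z,\mu_\alpha)\sd\Phi(z',\mu_{\alpha'})$.
\item[(iii)] If $W=V+c$ for a constant $c$, then $\mu_\alpha\in\Psi(z)$ and $V_z^*=V+c/(1-\gamma)$.
\end{enumerate}
\end{proposition}

By (ii), the map
\begin{equation}
\label{eq:T}
T(V,z)=\big(W-W(\bot),\ \Phi(z,\mu_\alpha)\big)
\end{equation}
is monotone. By (iii), each fixed point $(V,z)$ of $T$ gives a T-MFE $(\mu_\alpha,z)$. Finding one proves the main theorem.

\begin{theorem}[{\citealp[Theorem~1]{lee}}]
\label{thm:exist}
Every stationary mean field game with strategic complementarities has a T-MFE.
\end{theorem}

The proofs are in Appendices~\ref{app:step} and~\ref{app:exist}. The increment order is what makes them work: a pointwise larger $V$ need not lead to a larger action, whereas a steeper $V$ does.

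\paragraph{Computing T-MFE:}
Let $\lambda>0$. The trembling best-response (T-BR) algorithm of \citet{lee} starts from a mean field $z_0$ and repeats the following steps for $k=0,1,2,\dots$
\begin{enumerate}
\item Compute the optimal trembling-hand $Q$-function $Q^*_{z_k}=r_{z_k}+\gamma P_{z_k}V^*_{z_k}$.
\item Let $\alpha_k(s)$ be the greatest maximizer of $Q^*_{z_k}(s,\cdot)$, and set $\mu_k=\mu_{\alpha_k}$.
\item Set $z_{k+1}=\Phi(z_k,\mu_k)$.
\end{enumerate}

\begin{theorem}
\label{thm:tbr}
In an MFG-SC, start T-BR from the point mass $z_0=\delta_\bot$. Then $z_k$ converges to some $z^*$, and $\mu_k$ equals some $\mu^*$ for all large $k$. If $r$ and $P$ are continuous in $z$, then $(\mu^*,z^*)$ is a T-MFE.
\end{theorem}

\begin{remark}
Theorem~2 of \citet{lee} mentions neither the initial condition nor continuity. Its proof starts from $\delta_\bot$ and asserts that the best response is continuous in $z$, which does not follow from (C1)--(C3). Appendix~\ref{app:tbr-examples} shows that convergence to a T-MFE can fail when either of our conditions is removed. Their Theorem~3 assumes that the inner learning loops are run to exact convergence. The iterates are then those of T-BR, so Theorem~\ref{thm:tbr} covers that result under the same conditions.
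\end{remark}

\section{Conclusions}

Equilibria of mean field games with strategic complementarities can be found without first solving the agent's dynamic program. With value functions ordered by increments, the Bellman equation and the consistency condition together form one monotone fixed point problem. Contraction enters only in the analysis of T-BR, whose definition calls for exact best responses.

\appendix

\section{Proofs of Results in Section~\ref{sec:results}}

Throughout this appendix, (C1)--(C3) are applied to $\hat r$ and $\hat P$.

\subsection{Proof of Proposition~\ref{prop:step}}
\label{app:step}

\begin{proof}
(i) and (ii). By (C3), $Q$ is non-decreasing in $s$, and hence so is $W$. Let $(V,z)\preceq(V',z')$, where the two pairs may coincide. Then $Q$ is supermodular by (C1), and
\[
Q'-Q=(\hat r_{z'}-\hat r_z)+\gamma(\hat P_{z'}V-\hat P_zV)+\gamma\hat P_{z'}(V'-V)
\]
is non-decreasing on $\cS\times\cA$ by (C2) and (C3). So if $a$ maximizes $Q(s,\cdot)$ and $b$ maximizes $Q'(t,\cdot)$,
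\begin{equation}
\label{eq:exchange}
\begin{aligned}
W(s)+W'(t)&=Q(s,a)+Q(t,b)+(Q'-Q)(t,b)\\
&\le Q(s\wedge t,a\wedge b)+Q'(s\vee t,a\vee b)\ \le\ W(s\wedge t)+W'(s\vee t).
\end{aligned}
\end{equation}
For $t\le s$, this says that $W\preceq W'$. For $s\le t$, the two ends are equal, so $a\vee b$ maximizes $Q'(t,\cdot)$. Taking equal pairs and $s=t$ shows that maximizers are closed under $\vee$, which completes (i). Taking $a=\alpha(s)$ then gives $\alpha(s)\le\alpha'(t)$ whenever $s\le t$. Thus $\alpha\le\alpha'$ and, by the case of equal pairs, $\alpha$ is non-decreasing.

Now let $f$ be non-decreasing. By (C3), $h(s)=\hat P_zf(s,\alpha(s))$ is non-decreasing and is at most $h'(s)=\hat P_{z'}f(s,\alpha'(s))$. Therefore
\[
\Phi(z,\mu_\alpha)\cdot f=z\cdot h\le z'\cdot h\le z'\cdot h'=\Phi(z',\mu_{\alpha'})\cdot f .
\]

(iii). For $\beta:\cS\to\cA$, let $r_\beta$ and $P_\beta$ be the expected reward vector and the transition matrix of $\mu_\beta$ at $z$. By \eqref{eq:step}, $r_\beta+\gamma P_\beta V\le W=V+c$. That is, $r_\beta\le(I-\gamma P_\beta)V+c$, with equality for $\beta=\alpha$. Multiplying by the non-negative matrix $(I-\gamma P_\beta)^{-1}=\sum_{n\ge0}\gamma^nP_\beta^n$ gives $V_{\mu_\beta,z}\le V+c/(1-\gamma)$, again with equality for $\beta=\alpha$.
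\end{proof}

\subsection{Proof of Theorem~\ref{thm:exist}}
\label{app:exist}

\begin{proof}
Let $K$ be the compact set of trial pairs with $V(\bot)=0$ and $V(\top)\le2/(1-\gamma)$. For such pairs $-1\le W\le1+2\gamma/(1-\gamma)$, so the monotone map $T$ of \eqref{eq:T} sends $K$ into $K$. The relation $\preceq$ is defined by weak linear inequalities, so it passes to limits. Define the bounded function
\[
\varphi(V,z)=V(\top)+\sum_{U}z(U),
\]
where $U$ runs over the upward closed subsets of $\cS$. Each term is non-decreasing for $\preceq$ on $K$, and $\varphi$ is strictly increasing. Indeed, suppose all terms agree at $(V,z)\preceq(V',z')$. Then $V'-V$ is non-decreasing and vanishes at $\bot$ and $\top$, so $V=V'$. Also $z=z'$, because $z(s)=z(\{t\ge s\})-z(\{t>s\})$.

The set $X=\{x\in K:x\preceq Tx\}$ contains the least pair $x_0=(0,\delta_\bot)$, and $T(X)\subseteq X$ by monotonicity. For $k\ge1$, choose $x_k\in X$ with $x_k\succeq x_{k-1}$ and
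\[
\varphi(x_k)\ge\sup\{\varphi(y):y\in X,\ y\succeq x_{k-1}\}-1/k .
\]
Let $x\in K$ be a subsequential limit. For every $k$ we have $x_k\preceq x$, so $x_k\preceq Tx_k\preceq Tx$. In the limit, $x\preceq Tx$. Hence $Tx$ belongs to $X$ and lies above every $x_{k-1}$, which gives
\[
\varphi(Tx)\le\varphi(x_k)+1/k\le\varphi(x)+1/k\qquad\text{for all }k\ge1 .
\]
Since $x\preceq Tx$ and $\varphi$ is strictly increasing, $Tx=x$.

Write $x=(V,z)$. Then $z=\Phi(z,\mu_\alpha)$, which is consistency. Also $W=V+W(\bot)$, which gives optimality by Proposition~\ref{prop:step}(iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tbr}}

\begin{proof}
For fixed $z$, the map $B_z:V\mapsto W$ of \eqref{eq:step} is a $\gamma$-contraction in the sup norm, since averages and maxima are non-expansive. The non-decreasing functions $B_z^m0$ therefore converge to a fixed point, which is $V_z^*$ by Proposition~\ref{prop:step}(iii). If $z\sd z'$, part (ii) gives $B_z^m0\preceq B_{z'}^m0$ for all $m$, so $(V^*_z,z)\preceq(V^*_{z'},z')$.

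By \eqref{eq:hat}, the function $Q$ attached to $(V_z^*,z)$ is $\lambda Q_z^*$ plus a function of $s$ alone. As $\lambda>0$, the map $\alpha_k$ chosen by T-BR is the one attached to $(V^*_{z_k},z_k)$. Starting from $z_0=\delta_\bot\sd z_1$, part (ii) and induction give $z_k\sd z_{k+1}$ and $\alpha_k\le\alpha_{k+1}$ for all $k$. Thus $z_k(U)$ converges for every upward closed $U$, and so $z_k$ converges to some $z^*$. There are finitely many maps $\cS\to\cA$, so $\mu_k$ is eventually a constant $\mu^*$. For large $k$, then,
\[
z_{k+1}=\Phi(z_k,\mu^*),\qquad V_{\mu^*,z_k}\ge V_{\mu,z_k}\quad\text{for all }\mu\in\Pi^\epsilon .
\]
If $r$ and $P$ are continuous in $z$, then for fixed $\mu$ so are $\Phi(z,\mu)$ and the uniformly convergent series $V_{\mu,z}$. Letting $k\to\infty$ gives consistency and optimality.
\end{proof}

\section{The Role of the Hypotheses}

Nothing in this appendix is needed for the proofs above.

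\subsection{Initialization and Continuity in Theorem~\ref{thm:tbr}}
\label{app:tbr-examples}

Both examples are uncontrolled populations as in Section~\ref{sec:model}. T-BR reduces to $z_{k+1}=F(z_k)$, and the equilibrium mean fields are the fixed points of $F$.

\paragraph{Another Initial Mean Field:}
Let $\cS=\{0,1,2\}$. Represent $z$ by $(u,v)=(z(\{1,2\}),z(2))$, so that $1\ge u\ge v\ge0$ and $\sd$ is the coordinatewise order. The map
\[
F(u,v)=\big(\min\{1,v+\tfrac12\},\ \max\{0,u-\tfrac12\}\big)
\]
sends this triangle into itself and is monotone and Lipschitz. It exchanges $(1,0)$ and $(\frac12,\frac12)$, so T-BR started at either point does not converge.

\paragraph{A Discontinuous Model:}
Let $\cS=\{0,1\}$ and $u=z(1)$. Put $F(u)=\frac u2+\frac14$ for $u<\frac12$, and $F(u)=1$ otherwise. This map is monotone. From $u_0=0$, the iterates $u_k=\frac12-2^{-k-1}$ tend to $\frac12$, but the only fixed point is $1$.

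\subsection{Large Trembles in Theorem~\ref{thm:exist}}
\label{app:large}

\begin{proposition}
Let $\epsilon>1-1/|\cA|$, so that $\lambda<0$. If $\cA$ is totally ordered, every MFG-SC has a T-MFE. If $\cA=\{0,1\}^2$, there is an MFG-SC with no T-MFE.
\end{proposition}

\begin{proof}
Let $\cA$ be totally ordered, and let $\cA^-$ be $\cA$ with the order reversed. The proof of Theorem~\ref{thm:exist} used $\lambda\ge0$ only to obtain (C1)--(C3) for $(\hat r,\hat P)$, so it suffices to verify these on $\cS\times\cA^-$. Since $g\mapsto\hat g$ is an average over actions, it preserves pointwise inequalities, monotonicity in $s$, and supermodularity in $s$. By \eqref{eq:hat}, it turns functions that are non-decreasing on $\cA$ into functions that are non-decreasing on $\cA^-$. This gives (C2) and (C3).

For (C1), let $g$ be supermodular on $\cS\times\cA$. Then $g(s\vee t,\cdot)-g(t,\cdot)$ is non-decreasing on $\cA$. Hence, for $a\le b$ in $\cA^-$,
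\[
\hat g(s,a)-\hat g(s\wedge t,a)\le\hat g(s\vee t,a)-\hat g(t,a)\le\hat g(s\vee t,b)-\hat g(t,b).
\]
As any two actions are comparable, $\hat g$ is supermodular on $\cS\times\cA^-$.

For the second claim, take $\cS=\{0,1\}$, let action $a=(a_1,a_2)$ lead to state $a_2$, and set
\[
r(s,a,z)=\tfrac12\mathbf{1}\{a_1=a_2\}+\tfrac14\sigma(z)a_1,
\]
where $\sigma(z)=1$ if $z(1)\ge\frac12$ and $\sigma(z)=-1$ otherwise. Here $r_z$ is supermodular and independent of $s$, $\sigma$ is non-decreasing, and $P_zf(s,a)=f(a_2)$. So (C1)--(C3) hold.

Because rewards do not depend on the state and $\lambda<0$, an optimal strategy must intend a minimizer of $r_z$ in every state. If $z(1)<\frac12$, the unique minimizer is $(1,0)$, and the updated mass of state $1$ is $2\eta=(1-\lambda)/2>\frac12$. If $z(1)\ge\frac12$, the unique minimizer is $(0,1)$, and the updated mass is $(1+\lambda)/2<\frac12$. Consistency fails in both cases.
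\end{proof}

\end{document}
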